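# Necessary and sufficient conditions for the asymptotic normality of two-filter particle smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-filter smoothers join a forward and a backward particle filter through a kernel built from the transition density. Their known limit theory requires this kernel and all importance weights to be bounded, which already excludes the standard linear Gaussian example. We remove every boundedness assumption from the central limit theorem and prove a converse. For a nonnegative kernel, asymptotic normality holds if and only if the usual variance is finite and, for each pair of a forward and a backward generation, the propagated kernel has tails $o(r^{-4/3})$. We also find the exact condition when only $N^\alpha$ of the $N^2$ particle pairs are sampled, and we sharpen the known Hoeffding inequality into a Bernstein-type inequality.

## 1 Introduction

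Inference in state space models relies on smoothing distributions, the laws of hidden states given a whole record of observations. These are seldom available in closed form and are commonly approximated by Sequential Monte Carlo methods. One family of methods reweights or resamples the output of a forward filter in a backward pass; see [7] for its analysis. The two-filter methods, which go back to [12], run two independent filters in opposite time directions and combine them. With $N$ particles in each filter, the algorithm of Briers, Doucet and Maskell [1] uses all $N^2$ pairs, and that of Fearnhead, Wyncoll and Tawn [9] samples $N$ of them.

Nguyen, Le Corff and Moulines [16] proved a Hoeffding inequality and a central limit theorem (CLT) for the product of the two particle approximations, and deduced the same results for both smoothers. They assume that the weights, the test functions, the transition density $q$ and the ratio $q(x,x')/\gamma_t(x')$ are bounded, where $\gamma_t$ is the artificial prior of the backward filter. Kuntz, Crucinio and Johansen later obtained CLTs for products of particle systems along a tree under boundedness assumptions [15], and for products of i.i.d. samples with square integrable kernels [14]. For a single filter, CLTs with unbounded weights are given in [2, 8], Bernstein inequalities in [6], and long-time bounds on noncompact spaces in [5]. These works give sufficient conditions only.

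This paper improves on them in three ways.

- The CLT for the product of two filters is proved with no boundedness assumption, under conditions that are also necessary for kernels bounded on one side (Theorem 2). This characterizes the asymptotic normality of the smoother of [1] (Theorem 3).
- The smoother of [9] requires a second moment. With $N^\alpha$ sampled pairs, the critical tail exponent becomes $2\alpha/(2\alpha-1)$ (Theorem 4).
- In the deviation inequality, the supremum of the kernel enters at order $N^{-2}$ instead of $N^{-1/2}$ (Theorem 1).

The exponent $4/3$ comes from U-statistics of independent variables, where its sufficiency is classical [13]; see also [11, 3]. The form of Theorem 1 is modelled on [10], and the martingale decomposition of one filter is standard [4]. The main new argument is the converse for interacting particles. It involves all pairs of generations, and Example 3 shows that the condition for independent samples is not enough.

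Section 2 describes the algorithms. Section 3 states the deviation inequality and Section 4 the limit theorems. Section 5 contains the proofs, which use two lemmas on independent sums from the Appendix.

### Notations and conventions

The state space $\mathsf X$ has a countably generated $\sigma$-field and a $\sigma$-finite reference measure $dx$. The norm $\|f\|_p$ refers to the probability measure attached to the domain of $f$, and $|f|_\infty$ is the supremum norm. The *tail* of $f$ is the measure of $\{|f|>r\}$. We write $f\in\mathcal W_p$ if the tail is $o(r^{-p})$ as $r\to\infty$, so that $L^p\subset\mathcal W_p$. Set $\tau_R(y)=(-R)\vee(y\wedge R)$.

A sequence $(V_N)$ is *asymptotically sub-Gaussian* if, for some $B,C>0$,
$$\limsup_N\mathbb P(|V_N|>r)\le Be^{-Cr^2}\quad\text{for all }r>0 .$$
This property implies tightness and is preserved by finite sums. It holds for *asymptotically normal* sequences, meaning those that converge in law to a possibly degenerate Gaussian. Constants $B,C$ may change from line to line.

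## 2 The two-filter algorithms

Given an initial law $\chi$, a transition density $q$ and positive likelihoods $g_t$, let
$$\phi_{0:T|T}(dx_{0:T})\propto\chi(dx_0)g_0(x_0)\prod_{u=1}^Tq(x_{u-1},x_u)g_u(x_u)\,dx_u .$$
Its marginals are denoted by $\phi_{s:t|T}$ and $\phi_{s|T}$, and $\phi_s=\phi_{s|s}$.

### 2.1 Forward filter

We use the auxiliary particle filter [18]. Generation $0$ is an i.i.d. $N$-sample from $\rho_0$, weighted by $\omega_0=g_0\,d\chi/d\rho_0$. Each particle of generation $u$ independently selects a parent $x$, with probability proportional to the parent's weight times $\vartheta_u(x)$. It then moves to $x'\sim p_u(x,\cdot)$ and receives the weight
$$\omega_u(x,x')=\frac{q(x,x')g_u(x')}{\vartheta_u(x)p_u(x,x')} .$$
The normalized weighted empirical measure is $\phi_u^N$. If all weights vanish, equal weights are used.

Let $\zeta_u^i\in\mathsf X^{u+1}$ be the ancestral line of particle $i$, and let $\eta_u^N=N^{-1}\sum_i\delta_{\zeta_u^i}$. Put $\theta_0=1$, $\theta_u=\vartheta_u/\phi_{u-1}[\vartheta_u]$, $\eta_0=\rho_0$ and
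$$\eta_u(dx_{0:u})=\phi_{0:u-1|u-1}(dx_{0:u-1})\,\theta_u(x_{u-1})p_u(x_{u-1},x_u)\,dx_u,\qquad w_u=\omega_u/\eta_u[\omega_u].$$
Then $w_u\eta_u=\phi_{0:u|u}$. Define
$$L_uf(x_{0:u-1})=w_{u-1}(x_{0:u-1})\,\theta_u(x_{u-1})\int p_u(x_{u-1},x_u)f(x_{0:u})\,dx_u$$
and $L_{u,s}=L_{u+1}\cdots L_s$, with $L_{s,s}$ the identity. We have $\eta_uL_{u,s}=\eta_s$. The unnormalized particle measure is
$$\mu_u^N=Z_u\eta_u^N,\qquad Z_u=\prod_{l=1}^u\eta_{l-1}^N[L_l1].$$

### 2.2 Backward filter

Given positive functions $\gamma_t$, the backward information filter is
$$\psi_t(dx_t)\propto\gamma_t(x_t)g_t(x_t)\Big\{\int\prod_{u=t+1}^Tq(x_{u-1},x_u)g_u(x_u)\,dx_u\Big\}dx_t .$$
Its approximation $\psi_t^N$ comes from an independent run of the same algorithm, from time $T$ downwards. The initial target is $\gamma_Tg_T$, with proposal $\check\rho_T$. The step from $x'$ at time $t+1$ to $x$ at time $t$ uses $\gamma_t(x)g_t(x)q(x,x')/\gamma_{t+1}(x')$ in place of $qg_u$, a multiplier $\vartheta_{t|T}/\gamma_{t+1}$ and a proposal $r_{t|T}(x',x)$.

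Backward objects carry a check and are indexed by generation. Thus $\check\zeta_v^j,\check\eta_v,\check w_v,\check\theta_v,\check L_v,\check Z_v,\check\mu_v^N$ belong to time $T-v$.

### 2.3 Two-filter approximations

Fix $0\le s<t\le T$ and set $n=T-t$, $\boldsymbol\eta=\eta_s\otimes\check\eta_n$ and $\boldsymbol\mu^N=\mu_s^N\otimes\check\mu_n^N$. For $h\in L^1(\phi_s\otimes\psi_t)$ and $H\in L^1(\boldsymbol\eta)$, let
$$\mathcal E_N[h]=\phi_s^N\otimes\psi_t^N[h]-\phi_s\otimes\psi_t[h],\qquad S_N[H]=\boldsymbol\mu^N[H]-\boldsymbol\eta[H].$$
Functions of states are evaluated at the endpoints of the lines. When the denominator is positive,
$$\mathcal E_N[h]=\frac{S_N[H]}{\boldsymbol\mu^N[w_s\check w_n]}\qquad\text{with }H=w_s\check w_n\,(h-\phi_s\otimes\psi_t[h]).\tag{1}$$

**The smoother of [1].** Take $t=s+1$ and $k(x,x')\propto q(x,x')/\gamma_t(x')$, normalized by $\phi_s\otimes\psi_t[k]=1$. Then $\pi=\phi_{s:s+1|T}$ has density $k$ with respect to $\phi_s\otimes\psi_t$, and is estimated by
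$$\pi^N[h]=\phi_s^N\otimes\psi_t^N[kh]\big/\phi_s^N\otimes\psi_t^N[k].$$
Functions of the first or second variable give the forward and backward marginal estimators of [16]. We set $K=w_s\check w_nk$, which is the density of $\phi_{0:T|T}$ with respect to $\boldsymbol\eta$.

**The smoother of [9], with $M$ draws.** Take $t=s+2$, a multiplier $\tilde\theta$ with $\phi_s\otimes\psi_t[\tilde\theta]=1$, and a proposal density $\tilde r$. Let
$$\tilde\eta(dx,dx',dy)=\phi_s(dx)\psi_t(dx')\tilde\theta(x,x')\tilde r(x,x';y)\,dy,\qquad\tilde w\propto\frac{q(x,y)g_{s+1}(y)q(y,x')}{\gamma_t(x')\tilde\theta(x,x')\tilde r(x,x';y)},$$
with $\tilde\eta[\tilde w]=1$. Replacing $\phi_s,\psi_t$ by their approximations and normalizing gives $\tilde\eta^N$. The algorithm draws $M$ conditionally i.i.d. triples from $\tilde\eta^N$ and estimates $\phi_{s+1|T}[h]$ by
$$\tilde\pi^N[h]=\sum_{\ell=1}^M\tilde w_\ell h(y_\ell)\Big/\sum_{\ell=1}^M\tilde w_\ell .$$
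We write $\tilde LF=w_s\check w_n\tilde\theta\int\tilde rF\,dy$, so that $\boldsymbol\eta\tilde L=\tilde\eta$. In both estimators, $0/0=0$.

## 3 Exponential deviation inequality

The first assumption only says that the algorithms are well defined. It is in force throughout.

**A1.** All normalizing constants in Section 2 are positive and finite, the multipliers are positive, and each proposal dominates the corresponding target.

The next two assumptions are used only where stated.

**A2.** $L_{u,s}w_s\in L^2(\eta_u)$ for $0\le u\le s$, and $\check L_{v,n}\check w_n\in L^2(\check\eta_v)$ for $0\le v\le n$.

**A3.** The functions $w_u,\theta_u,\check w_v,\check\theta_v$ are bounded.

A3 implies A2 and is part of the assumptions of [16]. It requires no bound on $q$ or $q/\gamma_t$. For uniformity in time we use the following hypothesis, which is the strong mixing setting of [16, Remark 1]; see also [7].

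**H.** The following hold with constants independent of all time indices. The functions $q$ and $\gamma_t$ are bounded above and away from zero. The products $|\theta_u|_\infty|w_u|_\infty$ and $|\check\theta_v|_\infty|\check w_v|_\infty$ are bounded. For bounded $f$,
$$\mathbb P(|\phi_u^N[f]-\phi_u[f]|>\epsilon)\le Be^{-CN\epsilon^2/\operatorname{osc}^2(f)},$$
and the same holds for $\psi_u^N$.

For bounded $h$ on $\mathsf X^2$, let $\bar h=h-\phi_s\otimes\psi_t[h]$, $h^{\rm f}(x)=\psi_t[\bar h(x,\cdot)]$ and $\sigma^{\rm f}(x)=\psi_t[\bar h^2(x,\cdot)]^{1/2}$. Define $h^{\rm b},\sigma^{\rm b}$ symmetrically, and set
$$a_1=\|h^{\rm f}\|_2+\|h^{\rm b}\|_2,\quad a_2=|h^{\rm f}|_\infty+|h^{\rm b}|_\infty+\|\bar h\|_2,\quad a_3=|\sigma^{\rm f}|_\infty+|\sigma^{\rm b}|_\infty,\quad a_4=|\bar h|_\infty .$$

**Theorem 1.** *Under A3, there are $B,C>0$, depending only on $T$ and the bounds in A3, such that for all $N\ge1$, $\epsilon>0$ and bounded $h$,*
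$$\mathbb P(|\mathcal E_N[h]|>\epsilon)\le B\exp\Big(-CN\min_{1\le j\le4}(\epsilon/a_j)^{2/j}\Big).$$
*Under H, the constants can be chosen independently of $s,t,T$.*

*Proof.* See Section 5.2.

**Remark 1.** Each $a_j$ is at most $3\operatorname{osc}(h)$, and only $\epsilon\le\operatorname{osc}(h)$ matters, so Theorem 1 contains [16, Theorem 1]. To see the gain, suppose that $k$ has bounded marginals and $|k|_\infty=\Lambda$. For $|h|\le1$ and $\epsilon\le1$, apply the theorem to $k$ and to $k(h-\pi[h])$. The exponent for $\pi^N[h]$ is then of order $N\min(\epsilon^2,\epsilon/\sqrt\Lambda)$, whereas the Hoeffding inequality gives $N\epsilon^2/\Lambda^2$.

## 4 Asymptotic normality

In this section $T$ is fixed. For $H\in L^1(\boldsymbol\eta)$, define the marginals $H^{\rm f}(z)=\check\eta_n[H(z,\cdot)]$ and $H^{\rm b}(\check z)=\eta_s[H(\cdot,\check z)]$. For $0\le u\le s$ and $0\le v\le n$, set
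$$H_u^{\rm f}=L_{u,s}H^{\rm f},\qquad H_v^{\rm b}=\check L_{v,n}H^{\rm b},\qquad H_{u,v}=(L_{u,s}\otimes\check L_{v,n})H\in L^1(\eta_u\otimes\check\eta_v),$$
$$\Gamma[H]=\sum_{u=0}^s\operatorname{Var}_{\eta_u}(H_u^{\rm f})+\sum_{v=0}^n\operatorname{Var}_{\check\eta_v}(H_v^{\rm b})\in[0,\infty].$$
Consider the vector space
$$\mathcal C=\{H\in L^1(\boldsymbol\eta):\ \Gamma[H]<\infty\ \text{ and }\ H_{u,v}\in\mathcal W_{4/3}\text{ for all }u,v\}.$$
Call $H$ *one-sided* if $H$ or $-H$ is bounded below by an element of $\mathcal C$. Every nonnegative $H$ is one-sided. Under A2 we have $w_s\check w_n\in\mathcal C$, so the kernel in (1) is one-sided whenever $h$ is bounded above or below.

**Theorem 2.** *Let $H\in L^1(\boldsymbol\eta)$.*

*(a) If $H\in\mathcal C$, then $\sqrt NS_N[H]\Rightarrow\mathcal N(0,\Gamma[H])$.*

*(b) If $\sqrt NS_N[H]$ is tight, then $\Gamma[H]<\infty$.*

*(c) If $H$ is one-sided, the following are equivalent: $\sqrt NS_N[H]$ is asymptotically normal; it is asymptotically sub-Gaussian; $H\in\mathcal C$.*

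*(d) Let $H$ be one-sided, $\Gamma[H]<\infty$ and $1<p\le4/3$. Then $S_N[H]=O_{\mathbb P}(N^{2/p-2})$ if and only if every $H_{u,v}$ has tail $O(r^{-p})$.*

*(e) Assume A3 and that $|H|$ has square integrable marginals. Then, whatever the sign of $H$, each of the three properties in (c) is equivalent to $H\in\mathcal W_{4/3}$.*

*For the kernel $H$ in (1), all these statements hold with $\mathcal E_N[h]$ in place of $S_N[H]$.*

*Proof.* See Section 5.3.

For bounded $h$ under A3, part (a) reduces to [16, Theorem 4]. Some restriction on signed kernels is needed in (c) and (e). Indeed, under A3, $S_N[f\otimes\check f]=\mu_s^N[f]\,\check\mu_n^N[\check f]$ obeys a CLT for every bounded centred $f$ and every integrable $\check f$.

**Theorem 3 (smoother of [1]).** *If $K\in\mathcal C$, then for all bounded $h$ on $\mathsf X^2$,*
$$\sqrt N(\pi^N[h]-\pi[h])\Rightarrow\mathcal N\big(0,\Gamma[K(h-\pi[h])]\big).$$
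*Conversely, under A2, if the left-hand side is asymptotically normal for all bounded $h$, then $K\in\mathcal C$.*

*Under A3, if $K^{\rm f},K^{\rm b}\in L^2$, asymptotic normality holds for a given bounded $h$ if and only if $K(h-\pi[h])\in\mathcal W_{4/3}$.*

*Proof.* See Section 5.4.

The condition has a direct meaning. The function $K_{u,v}$ is the density of the smoothing law of $(X_{0:u},X_{T-v:T})$ with respect to $\eta_u\otimes\check\eta_v$, and $\Gamma[K]$ is a sum of $\chi^2$-divergences.

**Theorem 4 (smoother of [9]).** *Let $h\in L^1(\phi_{s+1|T})$, $W=\tilde w\,(h(y)-\phi_{s+1|T}[h])$ and $V_N=\sqrt N(\tilde\pi^N[h]-\phi_{s+1|T}[h])$.*

*(a) Let $M=N$. If $V_N$ is tight, then $W\in L^2(\tilde\eta)$. If $W\in L^2(\tilde\eta)$ and $\tilde LW\in\mathcal C$, then*
$$V_N\Rightarrow\mathcal N\big(0,\Gamma[\tilde LW]+\tilde\eta[W^2]\big).$$
*Under A3 with $\tilde\theta$ bounded, $W\in L^2$ implies $\tilde LW\in\mathcal C$.*

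*(b) Let $M=\lfloor N^\alpha\rfloor$ with $1<\alpha\le2$. Assume A3, that $\tilde\theta$ is bounded, and that $\tilde L|W|$ has square integrable marginals. Then $V_N$ is asymptotically normal if and only if $W\in\mathcal W_{2\alpha/(2\alpha-1)}$. In that case the limit is $\mathcal N(0,\Gamma[\tilde LW])$.*

*Proof.* See Section 5.5.

**Example 1 (Gaussian models).** Suppose that $\phi_{0:T|T}$, the $\eta_u$ and the $\check\eta_v$ are nondegenerate Gaussian laws. The density of a Gaussian with covariance $\Sigma$ relative to one with covariance $\Sigma^0$ is in $L^p$ exactly when $\Sigma\prec\frac p{p-1}\Sigma^0$. Apply this to $K_{u,v}$. If $\Gamma[K]<\infty$, the two diagonal blocks satisfy $\Sigma_i\prec2\Sigma_i^0$, whence
$$\Sigma\preceq2\operatorname{diag}(\Sigma_1,\Sigma_2)\prec4\Sigma^0 .$$
This is exactly $K_{u,v}\in L^{4/3}$, so finite variance alone gives the CLT.

In particular, take a linear Gaussian model, let $\gamma_t$ be the density of $X_t$, and run bootstrap filters in both directions. Then $\Sigma_i\preceq\Sigma_i^0$, because smoothing conditions on more observations, and Theorem 3 applies. Here $q/\gamma_t$ is unbounded whenever the transition matrix is nonzero.

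**Example 2 (a singular transition).** On the circle, let $q(x,x')\propto\operatorname{dist}(x,x')^{-\beta}$ with $0<\beta<1$. Take $\chi,\rho_0,\check\rho_T$ uniform, $\gamma_t=1$, and $g_t$ bounded above and away from zero. Use constant multipliers, propose from $q$, and let $h$ be the indicator of a half circle.

The limiting particle positions have densities bounded above and below. Hence $K$ and $\tilde L|W|$ have bounded marginals, while $K(h-\pi[h])$ and $W$ have tails of exact order $r^{-1/\beta}$. The smoother of [1] is therefore asymptotically normal exactly when $\beta<3/4$. The smoother of [9] with $M=\lfloor N^\alpha\rfloor$, $1\le\alpha\le2$, is asymptotically normal exactly when $\beta<1-1/(2\alpha)$.

**Example 3 (earlier generations matter).** On $\{1,2,\dots\}$, let $q(i,j)=\mathbf 1_{i=j}$, $g_t=1$ and $\gamma_t=\chi\propto i^{-7/4}$. Take $T=3$, $s=1$ and $\rho_0=\check\rho_3\propto i^{-2}$, with constant multipliers and proposals $q$.

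Then A2 holds, $\Gamma[K]<\infty$, and $K$ has tail of order $r^{-10/7}$. Independent samples from $\eta_1$ and $\check\eta_1$ would thus satisfy the CLT. However, $K_{0,0}\propto i^{9/4}\mathbf 1_{i=j}$ has tail of exact order $r^{-4/3}$. By Theorem 3, the CLT fails for some bounded $h$.

## 5 Proofs

### 5.1 Preliminary estimates

Statements about the forward filter apply equally to the backward one. Given the earlier generations, the $\zeta_u^i$ are i.i.d. with a law $\hat\eta_u^N$. We have $\hat\eta_0^N=\eta_0$ and $Z_u\hat\eta_u^N=\mu_{u-1}^NL_u$. By induction,
$$\mathbb E\mu_u^N=\mathbb E[Z_u\hat\eta_u^N]=\eta_u,\qquad\mathbb EZ_u=1.\tag{2}$$
In particular, functions defined $\eta_u$-almost everywhere can be integrated against these random measures.

With $\Delta_u=Z_u(\eta_u^N-\hat\eta_u^N)$, telescoping gives
$$\mu_s^N-\eta_s=\sum_{u=0}^s\Delta_uL_{u,s},\tag{3}$$
$$S_N[H]=\sum_u\Delta_u[H_u^{\rm f}]+\sum_v\check\Delta_v[H_v^{\rm b}]+\sum_{u,v}\Delta_u\otimes\check\Delta_v[H_{u,v}].\tag{4}$$
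The terms satisfy
$$\mathbb E|\Delta_u[f]|\le\min\big(2\|f\|_1,N^{-1/2}\|f\|_2\big),\qquad\mathbb E|\Delta_u\otimes\check\Delta_v[F]|\le\min\big(4\|F\|_1,N^{-1}\|F\|_2\big).\tag{5}$$

The $L^1$ bounds follow from (2) and the independence of the filters. For the last bound, condition on the generations before $u$ and before $v$. The $N^2$ doubly centred summands are then orthogonal, so the conditional absolute moment is at most
$$N^{-1}Z_u\check Z_v\big(\hat\eta_u^N\otimes\hat{\check\eta}{}_v^N[F^2]\big)^{1/2}.$$
The Cauchy–Schwarz inequality and (2) give the claim. The bound for one filter is proved in the same way.

Since $L^2$ is dense in $L^1$, (3)–(5) yield a law of large numbers: $\mu_u^N[f]\to\eta_u[f]$ and $S_N[H]\to0$ in $L^1$ for all integrable $f$ and $H$. Hence $Z_u\to1$ and $\hat\eta_u^N[f]\to\eta_u[f]$ in probability. The denominator in (1) tends to $1$, which justifies the last sentence of Theorem 2.

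For $1<p<2$ and $F\in\mathcal W_p$, integrating the tail gives
$$\|F\mathbf 1_{|F|>R}\|_1=o(R^{1-p}),\qquad\|F\mathbf 1_{|F|\le R}\|_2^2=o(R^{2-p}).\tag{6}$$
Splitting $F$ at $R=N^{2/p}$ in (5), we obtain
$$\mathbb E|\Delta_u\otimes\check\Delta_v[F]|=o(N^{2/p-2}).\tag{7}$$
If the tail is only $O(r^{-p})$, the same holds with $O$.

Under A3, each $Z_u$ is bounded. Let $P$ be one of $L_{u,s}$, $L_{u,s}\otimes\check L_{v,n}$, or $\tilde L$ with $\tilde\theta$ bounded. Then $P1\le C$, so Jensen's inequality gives $\|PF\|_p\le C\|F\|_p$ for all $p\ge1$. The operator $P$ also preserves $\mathcal W_p$ for $1<p<2$, by (6), since the tail of $PF$ at $r$ is at most
$$Cr^{-1}\|F\mathbf 1_{|F|>r}\|_1+Cr^{-2}\|F\mathbf 1_{|F|\le r}\|_2^2 .$$

### 5.2 Proof of Theorem 1

Let $2\le p\le N$ and $\kappa=p/N$. By [17, Theorem 4.1], independent centred variables in a separable Hilbert space satisfy, with a universal $C$,
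$$\Big\|\sum Y_i\Big\|_p\le C\sqrt p\Big(\sum\mathbb E|Y_i|^2\Big)^{1/2}+Cp\Big(\sum\mathbb E|Y_i|^p\Big)^{1/p}.$$
For i.i.d. variables, this gives
$$\Big\|\frac1N\sum_iY_i-\mathbb EY_1\Big\|_p\le C\big(\kappa^{1/2}\|Y_1\|_2+\kappa^{1-1/p}\|Y_1\|_p\big).\tag{8}$$

We also need Rosenthal's inequality for i.i.d. $Y_i\ge0$ and $m\ge1$:
$$\Big\|\frac1N\sum_iY_i\Big\|_m\le2e\,\mathbb EY_1+2(m/N)^{1-1/m}\|Y_1\|_m.\tag{9}$$
To check it, let $\Sigma=\sum Y_i$ and write $\mathbb E\Sigma^m=N\mathbb E[Y_1\Sigma^{m-1}]$. Splitting according to whether $\Sigma-Y_1\le mY_1$ gives
$$\mathbb E\Sigma^m\le(2m)^{m-1}N\mathbb EY_1^m+eN\,\mathbb EY_1\,\|\Sigma\|_m^{m-1}.$$
One of the two terms is at least $\mathbb E\Sigma^m/2$, and (9) follows.

**One filter.** Applying (9) conditionally and using (2) and A3, induction on $u$ gives, for $F\ge0$,
$$\|\mu_u^N[F]\|_m\le C\big(\|F\|_1+(m/N)^{1-1/m}\|F\|_m\big).\tag{10}$$
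For Hilbert-valued $f$, applying (8) conditionally gives
$$\|\Delta_u[f]\|_p\le C\kappa^{1/2}\big\|Z_u\hat\eta_u^N[|f|^2]\big\|_{p/2}^{1/2}+C\kappa^{1-1/p}\|f\|_p .$$
The variable $Z_u\hat\eta_u^N[|f|^2]$ equals $\|f\|_2^2$ if $u=0$. Otherwise it equals $\mu_{u-1}^N[L_u|f|^2]$, and we bound it by (10) with $m=p/2$. By (3), the measure $\nu^N[f]=\mu_s^N[w_sf]$ on $\mathsf X$ therefore satisfies
$$\|(\nu^N-\phi_s)[f]\|_p\le C\big(\kappa^{1/2}\|f\|_{L^2(\phi_s)}+\kappa^{1-1/p}\|f\|_{L^p(\phi_s)}\big).\tag{11}$$
Moreover, $\phi_s^N=\nu^N/\nu^N[1]$ when $\nu^N[1]>0$.

Under H, use instead $\nu^N[f]=\phi_{s-1}^N[\theta_s]\,\eta_s^N[w_sf]$ for $s\ge1$. Its conditional mean given the past is
$$\int\phi_{s-1}^N[\ell(\cdot,y)]f(y)\,\phi_s(dy),\qquad\ell(x,y)=\frac{q(x,y)}{\phi_{s-1}[q(\cdot,y)]}.$$
The function $\ell$ is uniformly bounded and $\phi_{s-1}[\ell(\cdot,y)]=1$. By H and Minkowski's inequality, this mean is within $C\kappa^{1/2}\|f\|_1$ of $\phi_s[f]$ in $L^p$. The conditionally i.i.d. summands have $m$-th absolute moments at most $C^m\phi_s[|f|^m]$. Thus (8) yields (11) with a time-uniform constant. For the backward filter, replace $q$ by $q/\gamma_{t+1}$ and exchange the variables.

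**Two filters.** Let $\check\nu^N$ be the backward analogue of $\nu^N$, and let $F(x)=(\check\nu^N-\psi_t)[\bar h(x,\cdot)]$. Then
$$\nu^N\otimes\check\nu^N[\bar h]=(\nu^N-\phi_s)[h^{\rm f}]+(\check\nu^N-\psi_t)[h^{\rm b}]+(\nu^N-\phi_s)[F].$$
Apply (11) to each term, conditioning on the backward filter in the last one. It remains to bound the norms of $F$. The backward version of (11) for the $L^2(\phi_s)$-valued map $x'\mapsto\bar h(\cdot,x')$ gives
$$\big\|\|F\|_{L^2(\phi_s)}\big\|_p\le C\big(\kappa^{1/2}\|\bar h\|_2+\kappa^{1-1/p}\|\sigma^{\rm b}\|_p\big).$$
Its scalar version and Fubini's theorem give
$$\big\|\|F\|_{L^p(\phi_s)}\big\|_p\le C\big(\kappa^{1/2}\|\sigma^{\rm f}\|_p+\kappa^{1-1/p}\|\bar h\|_p\big).$$
By interpolation, $\lambda^{-1/p}\|f\|_p\le\lambda^{-1/2}\|f\|_2+|f|_\infty$ for all $\lambda>0$. Use this with $\lambda=\kappa$ for $h^{\rm f},h^{\rm b},\sigma^{\rm f},\sigma^{\rm b}$, and with $\lambda=\kappa^2$ for $\bar h$. The result is
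$$\|\nu^N\otimes\check\nu^N[\bar h]\|_p\le C\sum_{j=1}^4a_j\kappa^{j/2}.$$
Also, (11) gives $\|\nu^N[1]-1\|_p+\|\check\nu^N[1]-1\|_p\le C\kappa^{1/2}$.

Since $|\mathcal E_N[h]|\le a_4$, we may assume $\epsilon<a_4$. Take $\kappa=c\min_j(\epsilon/a_j)^{2/j}\le c$, with $c$ small enough. If $p=N\kappa\ge2$, Markov's inequality shows that, outside an event of probability $3e^{-p}$, both masses are at least $1/2$ and $|\nu^N\otimes\check\nu^N[\bar h]|\le\epsilon/4$. Then $|\mathcal E_N[h]|\le\epsilon$. If $N\kappa<2$, the claim is trivial with $B=e^2$. ∎

### 5.3 Proof of Theorem 2

**Part (a).** By (7) with $p=4/3$, the double sum in (4) is $o_{\mathbb P}(N^{-1/2})$.

Let $f=H_u^{\rm f}\in L^2$. By the law of large numbers, $\hat\eta_u^N[f]$ and $\hat\eta_u^N[f^2\mathbf 1_{|f|\ge R}]$, for $R=0,1,\dots$, converge in probability to the corresponding $\eta_u$-integrals. Apply Lindeberg's theorem along subsequences on which these convergences are almost sure. It shows that the conditional characteristic function of $\sqrt N(\eta_u^N-\hat\eta_u^N)[f]$, given the past, converges in probability to that of $\mathcal N(0,\operatorname{Var}_{\eta_u}f)$.

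Condition successively for $u=s,\dots,0$ and use $Z_u\to1$. This gives the CLT for the first sum in (4). The second sum is independent of the first and is treated in the same way.

**Part (b).** Let $m=\boldsymbol\eta[H]$. Consider the following property.

$(\mathrm P_u)$ For every $\epsilon>0$, there are $a\ge1$ and random functions $f_N$, determined by the backward filter, such that
$$\mathbb E\|f_N-H_u^{\rm f}\|_{L^1(\eta_u)}\to0,\qquad\limsup_N\mathbb P\big(\sqrt N|\mu_u^N[f_N]-m|>a\big)\le\epsilon .$$

Property $(\mathrm P_s)$ holds with $f_N(z)=\check\mu_n^N[H(z,\cdot)]$, by tightness, the law of large numbers and dominated convergence. We show that $(\mathrm P_u)$ implies $H_u^{\rm f}\in L^2$ and, if $u\ge1$, $(\mathrm P_{u-1})$.

Fix $\epsilon<1/200$ and apply $(\mathrm P_u)$ with $\epsilon^2$. Condition on the backward filter and on the forward generations before $u$. The variables $Y_i=f_N(\zeta_u^i)/\sqrt N$ are then i.i.d. By (2) and independence, $\hat\eta_u^N[|f_N-H_u^{\rm f}|]\to0$ in probability. By Markov's inequality, there is therefore an event $\Omega_N$ of probability at least $1-\epsilon-o(1)$ on which:

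- $1/2\le Z_u\le2$;
- $|Y_1|\le1$ with conditional probability at least $1/2$;
- $|\sum Y_i-\sqrt Nm/Z_u|>2a$ with conditional probability at most $\epsilon$.

Set $\bar f_N=\tau_{R\sqrt N}\circ f_N$ with $R=4a/\sqrt\epsilon$. On $\Omega_N$, Lemma 8 gives
$$\operatorname{Var}_{\hat\eta_u^N}(\bar f_N)\le Ca^2,\qquad\sqrt N\,\big|Z_u\hat\eta_u^N[\bar f_N]-m\big|\le116a.\tag{12}$$

Fix $b>0$. Since $\tau_b$ is $1$-Lipschitz, $\operatorname{Var}_{\hat\eta_u^N}(\tau_b\circ f_N)\le Ca^2$ on $\Omega_N$ for large $N$. This variance converges in probability to $\operatorname{Var}_{\eta_u}(\tau_b\circ H_u^{\rm f})$, which is thus at most $Ca^2$. Letting $b\to\infty$ gives $H_u^{\rm f}\in L^2$.

Finally, $Z_u\hat\eta_u^N[\bar f_N]=\mu_{u-1}^N[L_u\bar f_N]$, and
$$\mathbb E\|L_u\bar f_N-H_{u-1}^{\rm f}\|_1\le\mathbb E\|\bar f_N-H_u^{\rm f}\|_1\to0 .$$
So the second bound in (12) yields $(\mathrm P_{u-1})$.

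**Parts (c) and (d).** The sufficiency statements follow from (a), (4), (5) and (7). For necessity, we show that the particles never meet the large values of the kernel, and then that the mass of these values appears as a bias. In the next two lemmas, $N$ may run along a subsequence, $b_N\ge N^{-1/2}$, and $r_N=N^2b_N$.

**Lemma 5.** *Let $F_N$ be deterministic and bounded in $L^1(\eta_u\otimes\check\eta_v)$. Let $A_N$ be a function of the backward filter and the forward generations before $u$. Let $B_N$ be a function of the forward filter and the backward generations before $v$. If*
$$b_N^{-1}\big(\Delta_u\otimes\check\Delta_v[F_N]+A_N+B_N\big)$$
*is asymptotically sub-Gaussian, then $\max_{i,j}|F_N(\zeta_u^i,\check\zeta_v^j)|=o_{\mathbb P}(r_N)$.*

*Proof.* Make a second forward run which shares the generations before $u$ and is conditionally independent afterwards. Do the same for the backward filter at generation $v$. Mark the copies with primes.

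Each of the four pairings of runs has the original law. In the alternating sum over these pairings, $A_N$ and $B_N$ cancel. Since $Z_u\check Z_v\to1$, it follows that $\sum_i(Y_i-Y_i')$ is asymptotically sub-Gaussian, where
$$Y_i=r_N^{-1}\sum_j\big\{F_N(\zeta_u^i,\check\zeta_v^j)-F_N(\zeta_u^i,\check\zeta_v'^{\,j})\big\}$$
and $Y_i'$ is defined with $\zeta_u'^{\,i}$. These variables are i.i.d. given the forward past and both backward runs. By (2), $\mathbb E[Z_u\check Z_v|Y_1|]\le CN/r_N\to0$. Lemma 9(ii) gives $\max_i|Y_i|\to0$ in probability.

Now let $U_j=r_N^{-1}(F_N(\zeta_u^i,\check\zeta_v^j))_{i\le N}$, in $\mathbb R^N$ with the supremum norm, and define $U_j'$ with $\check\zeta_v'^{\,j}$. These vectors are i.i.d. given the forward run and the backward past. As above, $|U_1|_\infty\to0$ in probability. Since $\sum_j(U_j-U_j')=(Y_i)_{i\le N}$, Lemma 9(i) concludes the proof. ∎

Let $J\ge0$ be a nonzero integrable kernel with $\Gamma[J]<\infty$, and define
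$$\Theta(r)=\sum_{u,v}\big\|J_{u,v}\wedge(J_{u,v}^2/r)\big\|_1,\qquad D(r)=\sum_{u,v}\|(J_{u,v}-r)_+\|_1 .$$
The function $\Theta$ is positive, continuous and bounded. Separating the cases $J_{u,v}\ge2\epsilon r$ and $J_{u,v}<2\epsilon r$ shows that
$$\Theta(r)\le2D(\epsilon r)+2\epsilon\,\Theta(2\epsilon r).\tag{13}$$

**Lemma 6.** *Suppose that $S_N[J]/b_N$ is asymptotically sub-Gaussian and that*
$$\Theta(\epsilon r_N)\le C\epsilon^{-1/2}b_N\quad\text{for all }0<\epsilon\le1.\tag{14}$$
*Then there are deterministic sequences $\epsilon_N\to0$ and $\delta_N$ such that*
$$D(\epsilon_Nr_N)\le C\delta_N,\qquad S_N[J]=-\delta_N+O_{\mathbb P}(N^{-1/2})+o_{\mathbb P}(b_N).$$

*Proof.* Treat the pairs $(u,v)$ one at a time, in nonincreasing order of $u+v$. Starting from $J'=J$, we maintain a deterministic kernel $0\le J'\le J$, depending on $N$, and a positive sequence $\epsilon_N\to0$, such that:

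1. $\boldsymbol\mu^N[J']=\boldsymbol\mu^N[J]$ with probability tending to $1$;
2. $J'_{u',v'}\le\epsilon_Nr_N$ for every pair $(u',v')$ already treated.

For a treated pair, $J'_{u',v'}\le J_{u',v'}\wedge\epsilon_Nr_N$. So (5) and (14) give
$$\mathbb E|\Delta_{u'}\otimes\check\Delta_{v'}[J'_{u',v'}]|\le N^{-1}\{\epsilon_Nr_N\Theta(\epsilon_Nr_N)\}^{1/2}\le C\epsilon_N^{1/4}b_N.\tag{15}$$

Let $(u,v)$ be the next pair. By property 1, $S_N[J]=S_N[J']-\boldsymbol\eta[J-J']$ with probability tending to $1$. Expand $S_N[J']$ by (4). The treated terms are $o_{\mathbb P}(b_N)$ by (15). Each linear term depends on one filter only, and every untreated pair $(u',v')\ne(u,v)$ has $u'<u$ or $v'<v$. Lemma 5 therefore applies to $J'_{u,v}$. After enlarging $\epsilon_N$, still tending to $0$, we get
$$\mathbb P\Big(\max_{i,j}J'_{u,v}(\zeta_u^i,\check\zeta_v^j)>\epsilon_Nr_N\Big)\to0 .$$

Multiply $J'$ by the indicator of $\{J'_{u,v}\le\epsilon_Nr_N\}$, evaluated at the initial segments of the two lines. These segments are among the $\zeta_u^i$ and $\check\zeta_v^j$, so property 1 persists. The operator $L_{u,s}\otimes\check L_{v,n}$ leaves these segments unchanged, so property 2 now holds for $(u,v)$. It persists for the pairs treated earlier because the kernel has decreased.

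When all pairs have been treated, put $\delta_N=\boldsymbol\eta[J-J']$. For each pair,
$$\delta_N=\|J_{u,v}-J'_{u,v}\|_1\ge\|(J_{u,v}-\epsilon_Nr_N)_+\|_1 .$$
The linear terms of $S_N[J']$ are $O_{\mathbb P}(N^{-1/2})$ by (5), since $0\le J'\le J$ and $\Gamma[J]<\infty$. The other terms are covered by (15). ∎

We now prove necessity in (c) and (d). By (a), we may subtract an element of $\mathcal C$ and change the sign, which reduces the problem to $H=J\ge0$. We may assume $J\ne0$. We have $\Gamma[J]<\infty$, by (b) in case (c) and by hypothesis in case (d).

*Step 1: if $S_N[J]=O_{\mathbb P}(N^{2/p-2})$, then $r^{p-1}\Theta(r)$ is bounded.* Suppose instead that $R_l^{p-1}\Theta(R_l)\to\infty$. Let $\varrho_l$ maximize $r^{1/2}\Theta(r)$ over $(0,R_l]$; this is the classical device of Pólya peaks. Since $p-1<1/2$,
$$\varrho_l^{p-1}\Theta(\varrho_l)\ge R_l^{p-1}\Theta(R_l)\to\infty ,$$
and in particular $\varrho_l\to\infty$. Take
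$$N=\big\lfloor(\varrho_l/\Theta(\varrho_l))^{1/2}\big\rfloor,\qquad r_N=\varrho_l,\qquad b_N=\varrho_l/N^2\sim\Theta(\varrho_l).$$
Maximality gives (14). Moreover,
$$b_NN^{2-2/p}\sim\big(\varrho_l^{p-1}\Theta(\varrho_l)\big)^{1/p}\to\infty .$$
Hence $S_N[J]=o_{\mathbb P}(b_N)$ and, as $p\le4/3$, $N^{-1/2}=o(b_N)$. Lemma 6 then gives $\delta_N=o(b_N)$. By (13) and (14),
$$\Theta(\varrho_l)\le C\delta_N+C\epsilon_N^{1/2}b_N=o(\Theta(\varrho_l)),$$
a contradiction. The tail of $J_{u,v}$ at $r$ is at most $\Theta(r)/r$, so this proves (d).

*Step 2: from $O$ to $o$.* Suppose that $\sqrt NS_N[J]$ is asymptotically sub-Gaussian. Step 1 with $p=4/3$ gives $\Theta(r)\le Cr^{-1/3}$. Thus (14) holds along the full sequence with $b_N=N^{-1/2}$. Lemma 6 and tightness give $D(\epsilon_NN^{3/2})\le C_1N^{-1/2}$ for large $N$.

As $D$ is nonincreasing, for each fixed $\epsilon>0$ we have $D(\epsilon N^{3/2})\le C_1N^{-1/2}$ for large $N$. It follows that
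$$\limsup_{r\to\infty}r^{1/3}D(r)\le C_1\epsilon^{1/3}.$$
Since $\epsilon$ is arbitrary, $D(r)=o(r^{-1/3})$. The tail of $J_{u,v}$ at $2r$ is at most $D(r)/r$, so $J\in\mathcal C$. This proves (c).

**Part (e).** If $H\in\mathcal W_{4/3}$, then $H\in\mathcal C$ by the last paragraph of Section 5.1, and (a) applies. The converse uses a second moment argument.

**Lemma 7.** *Assume A3. Let $J\ge0$ have square integrable marginals, let $M=M_N\le N^2$, and let $0\le F_N\le C\min(1,J\sqrt N/M)$. If $M\boldsymbol\mu^N[F_N]\to0$ in probability, then $M\boldsymbol\eta[F_N]\to0$.*

*Proof.* Let $G=F_N\mathbf 1\{J^{\rm f}\le\sqrt N,\ J^{\rm b}\le\sqrt N\}$ and $\lambda=M\boldsymbol\eta[G]$. Then
$$M\boldsymbol\eta[F_N]-\lambda\le C\sqrt N\big(\|J^{\rm f}\mathbf 1_{J^{\rm f}>\sqrt N}\|_1+\|J^{\rm b}\mathbf 1_{J^{\rm b}>\sqrt N}\|_1\big)\to0 .$$
The terms of (3) are orthogonal, so $\mathbb E(\mu_s^N[f])^2\le\eta_s[f]^2+CN^{-1}\|f\|_2^2$. Applying this to each filter in turn gives
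$$\mathbb E(\boldsymbol\mu^N[G])^2\le\boldsymbol\eta[G]^2+CN^{-1}\big(\|G^{\rm f}\|_2^2+\|G^{\rm b}\|_2^2\big)+CN^{-2}\|G\|_2^2 .$$
Since $G\le C$ and $G^{\rm f},G^{\rm b}\le CN/M$, we get $\mathbb E(M\boldsymbol\mu^N[G])^2\le\lambda^2+C\lambda$. By the Paley–Zygmund inequality,
$$\mathbb P\big(M\boldsymbol\mu^N[G]>\lambda/2\big)\ge\frac{\lambda}{4(\lambda+C)} .$$
This forces $\lambda\to0$. ∎

Suppose that $\sqrt NS_N[H]$ is asymptotically sub-Gaussian. By (4) and Lemma 5 with $(u,v)=(s,n)$, the function $F_N=\mathbf 1\{|H|>N^{3/2}\}$ satisfies $\boldsymbol\mu^N[F_N]=0$ with probability tending to $1$. Lemma 7 with $J=|H|$ and $M=N^2$ gives $N^2\boldsymbol\eta(|H|>N^{3/2})\to0$. Hence $H\in\mathcal W_{4/3}$. ∎

### 5.4 Proof of Theorem 3

With probability tending to $1$,
$$\pi^N[h]-\pi[h]=S_N[H]/\boldsymbol\mu^N[K],\qquad H=K(h-\pi[h]),$$
and $\boldsymbol\mu^N[K]\to1$. A kernel dominated in absolute value by an element of $\mathcal C$ belongs to $\mathcal C$. So the first and last assertions follow from Theorem 2(a) and (e).

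For the converse, take $h=\mathbf 1\{k\le a\}$, with $a$ large enough that $\pi[h]>0$. Since $Kh\le a\,w_s\check w_n$, A2 gives $Kh\in\mathcal C$. Thus $H=Kh-\pi[h]K$ is one-sided. By Theorem 2(c), $H\in\mathcal C$, and therefore $K\in\mathcal C$. ∎

### 5.5 Proof of Theorem 4

Let $\tilde Z=\boldsymbol\mu^N[\tilde L1]$ and $\tilde\Delta[F]=\tilde Z\big(M^{-1}\sum_\ell F_\ell-\tilde\eta^N[F]\big)$, where $F_\ell$ is the value of $F$ at draw $\ell$. We have $\tilde Z\tilde\eta^N=\boldsymbol\mu^N\tilde L$. As in Section 5.1, $\tilde Z\to1$ and $\tilde\eta^N[F]\to\tilde\eta[F]$ in probability for integrable $F$, and
$$\mathbb E|\tilde\Delta[F]|\le\min\big(2\|F\|_1,M^{-1/2}\|F\|_2\big).\tag{16}$$
Hence, up to a factor tending to $1$ in probability, $V_N$ equals
$$\tilde Z\frac{\sqrt N}M\sum_\ell W_\ell=\sqrt NS_N[\tilde LW]+\sqrt N\tilde\Delta[W].\tag{17}$$

**(a)** Suppose that $V_N$ is tight. Apply Lemma 8, conditionally on both filters, to the variables $W_\ell/\sqrt N$. As in the argument around (12), $\operatorname{Var}_{\tilde\eta}(\tau_b\circ W)$ is bounded in $b$, so $W\in L^2$.

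Conversely, let $W\in L^2$. By the Lindeberg argument of Section 5.3, the conditional characteristic function of $\sqrt N\tilde\Delta[W]$, given both filters, converges in probability to that of $\mathcal N(0,\tilde\eta[W^2])$. Theorem 2(a) handles the other term of (17), and the variances add. The last assertion of (a) follows from the $L^2$-boundedness of the operators in Section 5.1.

**(b)** Let $p=2\alpha/(2\alpha-1)\in[4/3,2)$. If $W\in\mathcal W_p$, then (6) and (16) with $R=M^{1/p}$ give
$$\mathbb E|\tilde\Delta[W]|=o(M^{1/p-1})=o(N^{-1/2}).$$
Also $\tilde LW\in\mathcal W_p\subset\mathcal W_{4/3}$. The CLT follows from (17) and Theorem 2(e) and (a).

Conversely, let $V_N$ be asymptotically normal. Apply Lemma 9(ii) to $Y_\ell=\sqrt NW_\ell/M$ and a second, conditionally independent set of draws. It gives $\max_\ell|W_\ell|=o_{\mathbb P}(M/\sqrt N)$.

Put $E_N=\{|W|>M/\sqrt N\}$. The conditional probability that some draw lies in $E_N$ is at least $1-e^{-M\tilde\eta^N(E_N)}$. Therefore $M\tilde\eta^N(E_N)\to0$ in probability. Lemma 7 with $F_N=\tilde L\mathbf 1_{E_N}$ and $J=\tilde L|W|$ yields $M\tilde\eta(E_N)\to0$. Since $(M/\sqrt N)^p\sim M$ and the ratio of consecutive thresholds tends to $1$, we conclude that $W\in\mathcal W_p$. ∎

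## Appendix: two lemmas on sums of independent variables

Both lemmas are variants of classical facts on triangular arrays, stated in the form needed above.

**Lemma 8.** *Let $Y_1,\dots,Y_N$ be i.i.d. real variables with $\mathbb P(|Y_1|\le1)\ge1/2$. Suppose that $\mathbb P(|\sum Y_i-c|>a)\le\epsilon$ for some $c\in\mathbb R$, $a\ge1$ and $0<\epsilon<1/200$. Then, with $R=2a/\sqrt\epsilon$,*
$$N\operatorname{Var}(\tau_R(Y_1))\le392a^2,\qquad|N\mathbb E\tau_R(Y_1)-c|\le29a .$$

*Proof.* Let $\delta=2/R$, let $\varphi$ be the characteristic function of $Y_1$, and let $Y'$ be an independent copy of $Y_1$. For $0\le\lambda\le\delta$,
$$|\varphi(\lambda)|^N\ge\mathbb E\cos\Big(\lambda\big(\textstyle\sum Y_i-c\big)\Big)\ge1-5\epsilon/2,$$
so $N(1-|\varphi(\lambda)|^2)\le7\epsilon$. Average over $\lambda\in[0,\delta]$ and use $1-\sin(x)/x\ge(x^2\wedge1)/7$. This gives
$$N\,\mathbb E\big[\delta^2(Y_1-Y')^2\wedge1\big]\le49\epsilon .$$
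The variance bound follows, because $\operatorname{Var}\tau_R(Y_1)\le\frac12\mathbb E[(Y_1-Y')^2\wedge4R^2]$.

If $|Y_1|>R$ and $|Y'|\le1$, then $\delta|Y_1-Y'|\ge1$. Hence $N\mathbb P(|Y_1|>R)\le98\epsilon$. The three events
$$\Big|\sum Y_i-c\Big|\le a,\qquad\max_i|Y_i|\le R,\qquad\Big|\sum\tau_R(Y_i)-N\mathbb E\tau_R(Y_1)\Big|\le28a$$
fail with probabilities at most $\epsilon$, $98\epsilon$ and $1/2$. They therefore intersect, which proves the second bound. ∎

**Lemma 9.** *For each $N$, let $Y_i,Y_i'$, $i\le m_N$, be conditionally i.i.d. given some $\sigma$-field, with values in a finite-dimensional normed space that may depend on $N$. Assume that $m_N\to\infty$ and that $|Y_1|\to0$ in probability. Then $\max_i|Y_i|\to0$ in probability in each of the following cases:*

*(i) $|\sum_i(Y_i-Y_i')|\to0$ in probability;*

*(ii) the variables are real and $\sum_i(Y_i-Y_i')$ is asymptotically sub-Gaussian.*

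*Proof.* Let $\Xi_i=Y_i-Y_i'$. Considering the first index with $|Y_i|>2\epsilon$ shows that
$$\mathbb P(\max_i|Y_i|>2\epsilon)\le\mathbb P(\max_i|\Xi_i|>\epsilon)+\mathbb P(|Y_1|>\epsilon).$$
So it suffices to treat $\max_i|\Xi_i|$. In case (i), apply conditionally Lévy's inequality for independent symmetric vectors, $\mathbb P(\max_i|\Xi_i|>\epsilon)\le2\mathbb P(|\sum\Xi_i|>\epsilon)$.

In case (ii), let $\beta_N$ be the conditional probability that $\max_i|\Xi_i|>\epsilon$, and let $\beta=\limsup_N\mathbb E\beta_N$. Fix $j$ and take $j$ disjoint blocks of $\lfloor m_N/j\rfloor$ indices. Since $2j$ blocks of this size cover all indices, each block contains a term with $|\Xi_i|>\epsilon$ with conditional probability at least $\beta_N/(2j)$. By conditional independence and Jensen's inequality, there are at least $j$ such terms with probability at least $(\mathbb E\beta_N/(2j))^j$.

Given also the absolute values, the signs are independent and fair. With probability at least $2^{-j-1}$, the first $j$ large terms are positive and all the other terms have a nonnegative sum. Thus
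$$\tfrac12\Big(\frac{\beta}{4j}\Big)^j\le\limsup_N\mathbb P\Big(\sum\Xi_i>j\epsilon\Big)\le Be^{-Cj^2\epsilon^2}.$$
Taking $j$-th roots and letting $j\to\infty$ gives $\beta=0$. ∎
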